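# The Sharp Bundle of Almost Everywhere Differentiability for Potential Variational Inequalities in ℝⁿ

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider variational inequalities in $\mathbb R^n$ whose operator is a Lipschitz continuous, strongly monotone gradient and whose load is distributed according to an arbitrary Radon measure $\mu$. We determine the directions in which the solution is differentiable $\mu$-almost everywhere, whatever the convex function in the inequality. They form a field of subspaces, described by the symmetric matrix measures with vanishing double divergence. A single convex function destroys differentiability in all other directions, $\mu$-almost everywhere. The field equals $\mathbb R^n$ almost everywhere exactly when $\mu$ is absolutely continuous. It contains the Alberti–Marchese bundle, which governs general Lipschitz maps, and it can have dimension $n-2$ when that bundle is trivial. As an application, we obtain a singular measure with trivial Alberti–Marchese bundle for which the projection onto every closed convex cone is differentiable almost everywhere.

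*Keywords:* Variational inequalities, complementarity problems, directional differentiability, singular measures, decomposability bundle.

*2020 Mathematics Subject Classification:* 49J40, 49J52, 26B05, 28A75, 90C31.

## 1. Introduction

Throughout, $n\ge2$ and $\mu$ is a positive Radon measure on $\mathbb R^n$. We write $\mathcal A(\mathbb R^n)$ for the Lipschitz continuous strongly monotone operators and $\Gamma_0(\mathbb R^n)$ for the proper closed convex functions. An operator is *potential* if it is a gradient. The space $\mathbb S^n$ of symmetric matrices carries the Frobenius product $Q:R$, and $a\odot b:=(a\otimes b+b\otimes a)/2$. Euclidean norms and total variation measures are denoted by $|\cdot|$, and balls $B(x,r)$ are open. A map is *differentiable at $x$ along* a subspace $E$ if its restriction to $x+E$ is differentiable at $x$.

### 1.1. Variational inequalities with a random load

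Given $(A,\Phi)\in\mathcal A(\mathbb R^n)\times\Gamma_0(\mathbb R^n)$ and loads $f_t$, $t\ge0$, the problem

$$(\mathrm{VI}_t)\qquad \langle A(u_t)-f_t,v-u_t\rangle+\Phi(v)-\Phi(u_t)\ge0,\quad\forall v\in\mathbb R^n,$$

has the unique solution $u_t=S(f_t)$, where $S:=(A+\partial\Phi)^{-1}$ is Lipschitz continuous. When $\Phi=\iota_K$ is the indicator function of a nonempty closed convex cone, it is a complementarity problem. When $A=\nabla\Psi$, it expresses that $u_t$ minimizes $\Psi+\Phi-\langle f_t,\cdot\rangle$, and

$$S=\nabla(\Psi+\Phi)^\star, \tag{1}$$

where the star denotes the convex conjugate. This potential case includes metric projections, proximal maps and strongly convex composite problems.

Adly and Bourdin [1, Theorem 1.1] proved that $u_0'$ exists and solves a complementarity problem if $f_0'$ exists, $A$ is semi-differentiable at $u_0$, $\Phi$ is positively homogeneous and $\partial\Phi(0)$ is polyhedric at $f_0-A(u_0)$ for $u_0$. They also showed that, without polyhedricity, $u_0'$ can fail to exist even for the projection onto a cone [1, Counterexample 2.9]. Earlier examples for convex sets are in [9, 13, 2].

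One can try to remove all assumptions on $\Phi$ by letting the load be random. If its law $\mu$ has a density, Rademacher's theorem suffices. If the load is confined to a surface or a fractal set, or has any other singular law, the following question arises.

> For which directions $f_0'$ does $u_0'$ exist for $\mu$-almost every $f_0$, whatever $\Phi$ is?

### 1.2. Differentiability with respect to a measure in the literature

**The case of general Lipschitz maps.** Alberti and Marchese [4] attach to $\mu$ its *decomposability bundle*, denoted here by $V_1(\mu,x)$. It is spanned by the tangents of those families of curves along which parts of $\mu$ can be decomposed. By [4, Theorem 1.1], every Lipschitz function is differentiable along $V_1(\mu,x)$ at $\mu$-a.e. $x$. Moreover, some Lipschitz function has, at $\mu$-a.e. $x$, no derivative in any other direction. De Philippis and Rindler [8] proved that $V_1=\mathbb R^n$ almost everywhere only if $\mu$ is absolutely continuous. Approaches by duality and closability are developed in [6, 3, 5].

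Small Lipschitz perturbations of the identity are solution maps with $\Phi=0$. Hence $V_1$ answers the question when $A$ also ranges over all of $\mathcal A(\mathbb R^n)$.

**The case of gradients.** For a potential operator, these results give only a lower bound on the set of good directions, because the counterexamples are not gradients. Bouchitté and Fragalà [7] developed a second-order Sobolev calculus with respect to a measure in order to relax plate energies. To our knowledge, the optimal pointwise theorem for Lipschitz gradients has not been determined, and it was not known whether it differs from that of [4].

### 1.3. Main result, other contributions and structure of the paper

The *essential span* of a family of measurable maps into $\mathbb S^n$ is the smallest measurable field of subspaces that contains each of them $\mu$-a.e. It is the pointwise span of a countable subfamily. To see this, maximize the integral of the dimension with respect to a finite measure equivalent to $\mu$.

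Call an $\mathbb S^n$-valued Radon measure $P$ on $\mathbb R^n$ *equilibrated* if $\operatorname{div}\operatorname{div}P=0$, that is,

$$\int D^2w:dP=0,\qquad\forall w\in C_c^\infty(\mathbb R^n).$$

Let $dP/d\mu$ be the density of the part of $P$ that is absolutely continuous with respect to $\mu$. Let $Z(\mu,\cdot)$ be the essential span of these densities over all equilibrated $P$, and set

$$V_2(\mu,x):=\{h\in\mathbb R^n\mid h\odot a\in Z(\mu,x)\ \text{ for all }a\in\mathbb R^n\}.$$

This field of subspaces depends only on the null sets of $\mu$.

**Theorem 1.1.** *Let $\mu$ be any Radon measure on $\mathbb R^n$ and let $A\in\mathcal A(\mathbb R^n)$ be potential.*

(i) *For every $\Phi\in\Gamma_0(\mathbb R^n)$, the map $S$ is differentiable along $V_2(\mu,f)$ at $\mu$-a.e. $f$.*

(ii) *There is a convex $\Phi:\mathbb R^n\to\mathbb R$ such that, for $\mu$-a.e. $f$ and every $h\notin V_2(\mu,f)$, the quotient $(S(f+th)-S(f))/t$ has no limit as $t\downarrow0$.*

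Since $S$ is Lipschitz continuous, both statements apply to every path $f_t$ with $f_0=f$ and $f_0'=h$.

**Corollary 1.2.** *One has $V_1\subset V_2$ almost everywhere. Furthermore, for each potential $A\in\mathcal A(\mathbb R^n)$, the following are equivalent:*

(a) *$\mu$ is absolutely continuous with respect to Lebesgue measure;*

(b) *$V_2(\mu,f)=\mathbb R^n$ for $\mu$-a.e. $f$;*

(c) *for every $\Phi\in\Gamma_0(\mathbb R^n)$, the map $S$ has one-sided derivatives in all directions at $\mu$-a.e. point.*

The inclusion can be strict as soon as $n\ge3$. Here *doubling* means that $0<\mu(B(x,2r))\le C\mu(B(x,r))$ for all $x\in\mathbb R^n$ and $r>0$.

**Theorem 1.3.** *For any subspaces $E\subset E'\subset\mathbb R^n$ with $\dim E'\le n-2$, there is a doubling measure $\mu$ with $V_1=E$ and $V_2=E'$ almost everywhere.*

Finally, the positively homogeneous problems of [1] have more differentiability than Theorem 1.1 provides.

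**Theorem 1.4.** *Let $A$ be a symmetric positive definite matrix and let $\Phi\in\Gamma_0(\mathbb R^n)$ be positively homogeneous.*

(i) *On any sphere, $S$ has one-sided derivatives in all directions of $\mathbb R^n$ at almost every point for the surface measure.*

(ii) *Let $\mu$ be doubling, and suppose that $V_2$ contains a fixed subspace $E'$ almost everywhere. Then $S$ is Fréchet differentiable $\mu$-a.e. if $\dim E'=n-1$. The same holds if $\dim E'=n-2$ and $\Phi$ is the indicator function of a cone.*

Taking $E=\{0\}$ and $\dim E'=n-2$ in Theorem 1.3 gives a measure with two opposite features. Some Lipschitz function has, almost everywhere, no derivative in any nonzero direction. Yet the projection onto every closed convex cone is differentiable almost everywhere.

**Contributions with respect to the existing literature.**

(i) Theorem 1.1 is the counterpart of the Alberti–Marchese theorem for second derivatives of $C^{1,1}$ functions, with no assumption on the measure. Corollary 1.2, whose proof uses the structure theorem of [8], shows that proximal maps suffice in the converse of Rademacher's theorem for measures.

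(ii) By Theorem 1.3, differentiability along $V_2$ cannot be obtained by decomposing $\mu$ along curves. Our proof instead uses a weight built from the function under study, which prevents the mass of a blow-up from escaping. Its lens shape is inspired by Holmgren's uniqueness argument, and we combine it with the usual chaining of balls in a John domain.

(iii) Lemma 2.2 and the series in Section 2.3 adapt first-order ideas from [4, 6, 3, 5]. The measures in Theorem 1.3 are classical Riesz products [10, 14]; the new point is the choice of their frequencies. The use of doubling measures to exclude porosity follows [11].

**Structure of the paper.** Section 2.1 contains two lemmas. Theorem 1.1 and its corollary are proved in Sections 2.2 and 2.3, and Theorems 1.3 and 1.4 in Section 2.4. Section 3 lists open questions, and Appendix A contains a covering argument.

## 2. Proofs and illustrative examples

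### 2.1. Preliminaries from measure theory and duality

For $c,r>0$, let $\mathcal B_c(x,r)$ be the set of nonnegative $1$-Lipschitz functions $\omega$ whose support has diameter at most $r$ and which satisfy $\omega(x)>cr$. The following variant of the Besicovitch differentiation theorem is proved in Appendix A.

**Lemma 2.1.** *Let $P$ be a vector-valued Radon measure and $Q=dP/d\mu$. For $\mu$-a.e. $x$ and every $c>0$,*

$$\lim_{r\downarrow0}\ \sup_{\omega\in\mathcal B_c(x,r)}\frac{\int\omega\,d|P-Q(x)\mu|}{\int\omega\,d\mu}=0,$$

*where an empty supremum is read as zero.*

A *null sequence* is a sequence $w_j\in C_c^\infty(\mathbb R^n)$ with $|D^2w_j|\le1$ and $\|w_j\|_{C^1}\to0$. Let $\mathcal W$ be the set of weak\* limits in $L^\infty(\mu;\mathbb S^n)$ of the Hessians of null sequences, and let $W(\mu,\cdot)$ be its essential span. By Mazur's lemma, each element of $\mathcal W$ is also the $\mu$-a.e. limit of the Hessians of a null sequence.

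**Lemma 2.2.** *One has $W=Z^\perp$ almost everywhere. Consequently,*

$$V_2(\mu,x)=\{h\mid Hh=0\ \text{ for all }H\in W(\mu,x)\}.$$

*Proof.* We may assume that $\mu$ is finite. Let $P=Q\mu+P^s$ be equilibrated, with $P^s\perp\mu$, and let a null sequence $(w_j)$ generate $H\in\mathcal W$. Testing $P$ with $\varphi w_j$, where $\varphi\in C_c^\infty$, gives $\int\varphi D^2w_j:dP\to0$. Therefore

$$\Big|\int\varphi\,H:Q\,d\mu\Big|\le\int|\varphi|\,d|P^s|.$$

Mutual singularity forces $H:Q=0$ almost everywhere. Thus $Z\subset W^\perp$.

Conversely, let $Q$ be a bounded measurable section of $W^\perp$. By weak\* compactness, $\int Q:D^2w_j\,d\mu\to0$ for every null sequence. Hence, for each $\varepsilon>0$, there is $C_\varepsilon$ such that

$$\Big|\int Q:D^2w\,d\mu\Big|\le\varepsilon\|D^2w\|_\infty+C_\varepsilon\|w\|_{C^1},\qquad\forall w\in C_c^\infty.$$

The Hahn–Banach and Riesz theorems give finite measures $R,m,m_0$, with $|R|(\mathbb R^n)\le\varepsilon$, such that

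$$\int Q:D^2w\,d\mu=\int D^2w:dR+\int\nabla w\cdot dm+\int w\,dm_0.$$

Let $g$ be a distribution with $\Delta g=m_0-\operatorname{div}m$. It is locally integrable, because the Newtonian kernel and its gradient are. The measure $Q\mu-R-g\,\mathrm{Id}\,dy$ is equilibrated.

Write $\mu^s$ for the Lebesgue-singular part of $\mu$. The density of that measure is $Q-dR/d\mu$ at $\mu^s$-a.e. point, so $\int\operatorname{dist}(Q,Z)\,d\mu^s\le\varepsilon$. As $\varepsilon$ is arbitrary, $Q\in Z$ holds $\mu^s$-a.e. On the absolutely continuous part of $\mu$ we have $Z=\mathbb S^n$, since constant matrix fields are equilibrated. This proves $W^\perp\subset Z$.

The last assertion follows from $H:(h\odot a)=\langle Hh,a\rangle$. □

We will also use a consequence of the density theorem (see [11, Proposition 4.5]). If $\mu$ is doubling and $Y$ is a Borel set, then

$$\operatorname{dist}(y,Y)=o(|y-x|)\quad\text{as }y\to x,\qquad\text{for }\mu\text{-a.e. }x\in Y. \tag{2}$$

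### 2.2. Proof of Theorem 1.1(i)

By (1), it suffices to consider a function $F$ with Lipschitz gradient. Choose mollifications $F_j$ of $F$ whose Hessians converge weakly\* in $L^\infty(\mu)$ to some $H$. We prove that, for $\mu$-a.e. $x$,

$$\lim_{r\downarrow0}\frac{\nabla F(x+rh)-\nabla F(x)}r=H(x)h,\qquad\forall h\in V_2(\mu,x). \tag{3}$$

Together with Lipschitz continuity, this gives differentiability along $V_2(\mu,x)$.

**Step 1: reduction.** Fix countably many equilibrated measures whose densities span $Z$. Let $x\in\operatorname{supp}\mu$ be a point where Lemma 2.1 holds for all of them and for $H\mu$. We translate, subtract a quadratic polynomial from $F$ and $F_j$, and multiply by a constant. We may thus assume that $x=0$, $\nabla F(0)=0$, $H(0)=0$, and that $\nabla F$ and $\nabla F_j$ are $1$-Lipschitz.

Suppose that (3) fails for a unit vector $h\in V_2(\mu,0)$. There are then a unit vector $a$, a number $\delta\in(0,1/4]$ and $r_k\downarrow0$ with $\partial_aF(r_kh)\ge4\delta r_k$.

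Finite linear combinations of the chosen measures give equilibrated $P_1,\dots,P_n$ whose densities at $0$ are $h\odot e_1,\dots,h\odot e_n$. Define the error measure

$$\sigma:=|H|\mu+\sum_{i=1}^n|P_i-(h\odot e_i)\mu|.$$

For each $c>0$, the ratio $\int\omega\,d\sigma/\int\omega\,d\mu$ tends to zero uniformly over $\omega\in\mathcal B_c(0,r)$ as $r\downarrow0$. Testing $P_i$ with the $i$-th component of a vector field $w$ gives

$$\Big|\int\partial_h\operatorname{div}w\,d\mu\Big|\le\int|D^2w|\,d\sigma,\qquad\forall w\in C_c^\infty(\mathbb R^n;\mathbb R^n). \tag{4}$$

Replace $F$ by $r_k^{-2}F(r_k\,\cdot)$, rescale $F_j$ and $H$ accordingly, and push $\mu$ and $\sigma$ forward by $y\mapsto y/r_k$. Both (4) and $|H|\mu\le\sigma$ are preserved. The function $p:=\partial_aF$ is $1$-Lipschitz, with

$$p(0)=0,\qquad p(h)\ge4\delta.$$

We omit the index $k$ until Step 5. The positive constants $c,C$ below depend only on $n$ and $\delta$.

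**Step 2: local estimates.** Let $\theta_\ell$ be a standard mollifier with compact support in $B(0,\ell)$, and set

$$\kappa(z,\ell):=\int\partial_h\theta_\ell(y-z)\,d\mu(y).$$

If $\chi\in C^{1,1}$ has compact support in $B(z,\ell)$, then

$$\Big|\int\partial_h\chi\,d\mu-\kappa(z,\ell)\int\chi\,dy\Big|\le C\ell\|D^2\chi\|_\infty\,\sigma(B(z,n\ell)). \tag{5}$$

To prove this, we may take $\chi$ smooth and, by scaling, $z=0$ and $\ell=1$. Put $\chi_0=\chi-(\int\chi)\theta_1$. Choose $\vartheta\in C_c^\infty(-1,1)$ with integral one, and define

$$\chi_i:=\vartheta(y_1)\cdots\vartheta(y_i)\int\chi_0\,dy_1\cdots dy_i,\qquad w_i:=\int_{-1}^{y_i}(\chi_{i-1}-\chi_i)\,dy_i.$$

Since $\chi_n=0$, we have $\operatorname{div}w=\chi_0$. The field $w$ has compact support in $(-1,1)^n$ and $\|D^2w\|_\infty\le C\|D^2\chi\|_\infty$. Thus (4) gives (5).

Next let $\alpha,\varphi\in C_c^\infty(B(z,\ell))$ and put $M:=\ell\|D^2(\alpha+p(z)\varphi)\|_\infty+\ell^3\|D^3\varphi\|_\infty$. We claim that

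$$\Big|\int(\partial_h\alpha+p\,\partial_h\varphi)\,d\mu-\kappa(z,\ell)\int(\alpha+p\varphi)\,dy\Big|\le CM\,\sigma(B(z,n\ell)). \tag{6}$$

Subtract the first-order Taylor polynomial of $F$ at $z$ from $F$ and $F_j$, and call the results $G$ and $G_j$. Apply (4) to $w=\varphi G_ja$, for which $|D^2w|\le CM$ when $j$ is large. In the limit,

$$\Big|\int\Big(\varphi\langle Hh,a\rangle+(p-p(z))\,\partial_h\varphi+\partial_h(G\,\partial_a\varphi)\Big)d\mu\Big|\le CM\,\sigma(B(z,\ell)).$$

The first term is controlled by $|H|\mu\le\sigma$. For the third, use (5) with $\chi=G\,\partial_a\varphi$, which satisfies $\ell\|D^2\chi\|_\infty\le CM$ and $\int\chi\,dy=-\int(p-p(z))\varphi\,dy$. Adding (5) for $\chi=\alpha+p(z)\varphi$ proves (6).

**Step 3: a lens-shaped weight.** Write $y=\tau h+y'$ with $y'\perp h$. Let $\tau_+$ be the first positive $\tau$ with $p(\tau h)=\delta+2\delta\tau$. It exists and lies in $[\delta,1]$. Define

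$$\beta(y):=\delta+\delta\tau_++\min\{\delta\tau,2\tau\}-2|y'|.$$

Then $\partial_h\beta\ge\delta$ Lebesgue-a.e.

On the axis $\mathbb Rh$, the function $\beta-p$ vanishes at $\tau_+$ and is at least $\delta(\tau_+-\tau)$ on $[0,\tau_+]$. For $\tau\le0$ it increases at a rate between $1$ and $3$, so it has a unique negative zero $\tau_-\in[-1/2,-\delta/3]$. With $d(\tau):=\min\{\tau-\tau_-,\tau_+-\tau\}$, we obtain

$$\delta\,d(\tau)\le(\beta-p)(\tau h)\le3\,d(\tau)\qquad\text{on }[\tau_-,\tau_+]. \tag{7}$$

Moreover, $\beta-p$ decreases at rate at least $1$ along every half-line that leaves the axis orthogonally.

Set $\psi:=(\beta-p)^+$ in the slab $\tau_-\le\tau\le\tau_+$ and $\psi:=0$ elsewhere. This function is $4$-Lipschitz, $\psi(0)\ge\delta$, and $U:=\{\psi>0\}\subset B(0,3)$. In the original variables, $\frac{r_k}4\psi(\cdot/r_k)$ belongs to $\mathcal B_{\delta/25}(0,6r_k)$. After multiplying $\mu$ and $\sigma$ by the same constant, we therefore have

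$$\int\psi\,d\mu=1,\qquad\int\psi\,d\sigma\to0\quad\text{as }k\to\infty. \tag{8}$$

Join $z=\tau h+z'\in U$ to $0$ by the path $\gamma$ that goes straight to $\tau h$ and then along the axis. With $s$ denoting arc length, we claim that

$$\psi(\gamma(s))\ge cs. \tag{9}$$

On the first segment, $\psi(\gamma(s))\ge s$. At a point $(1-\lambda)\tau h$ of the second segment, $s\le3d(\tau)+\lambda$. Since $d$ is concave, $d\le1$ and $d(0)\ge\delta/3$, we have $d((1-\lambda)\tau)\ge\frac\delta6(d(\tau)+\lambda)$. Now (7) gives (9).

For $z\in U$, put

$$\ell(z):=\frac{\psi(z)}{100n},\qquad\kappa(z):=\kappa(z,\ell(z)),\qquad B^*(z):=B(z,\psi(z)/8).$$

On $B^*(z)$, the function $\psi$ lies between $\psi(z)/2$ and $3\psi(z)/2$. If $|\bar z-z|\le\ell(z)$, then (5), applied on $B(z,3\ell(z))$ to the difference of the two mollifiers, gives

$$|\kappa(\bar z)-\kappa(z)|\le C\psi(z)^{-n-1}\sigma(B^*(z)).$$

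Travel along $\gamma$ from $z^0=z$ to $0$, advancing from each $z^i$ by the arc length $\ell(z^i)$, or by less at the last step. If $y\in B^*(z^i)$, then $\ell(z^i)\ge c\psi(y)$, and by (9) the distance already travelled is at most $C\psi(y)$. So $y$ lies in at most $C$ of these balls, and only if $|y-z|\le C\psi(y)$. Summation gives

$$|\kappa(z)-\kappa(0)|\le C\int_{\{y\in U\,:\,|y-z|\le C\psi(y)\}}\psi(y)^{-n-1}\,d\sigma(y). \tag{10}$$

**Step 4: an estimate on the whole lens.** Take a maximal disjoint family of balls $B(z_i,\ell(z_i)/10)$ with centres in $U$. The usual Whitney construction gives a smooth partition of unity $(\eta_i)$ on $U$, with $\operatorname{supp}\eta_i\subset B(z_i,\ell(z_i))$ and $|D^m\eta_i|\le C\psi^{-m}$ for $m\le3$. The balls $B^*(z_i)$ have bounded overlap.

For $0<\varepsilon<1$, define on $U$

$$\tilde p:=\sum_i\eta_i\,(p*\theta_{\varepsilon\ell(z_i)}),\qquad\tilde\beta:=\sum_i\eta_i\,(\beta*\theta_{\varepsilon\ell(z_i)}),\qquad\tilde\psi:=\tilde\beta-\tilde p.$$

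Using $\sum\nabla\eta_i=0$, we find, with $C$ independent of $\varepsilon$,

$$|\tilde p-p|+|\tilde\beta-\beta|\le C\varepsilon\psi,\qquad|\nabla\tilde\psi|\le C,\qquad\partial_h\tilde\beta\ge\delta-C\varepsilon.$$

In addition, $|D^m\tilde p|+|D^m\tilde\beta|\le C_\varepsilon\psi^{1-m}$ for $1\le m\le3$.

Let $\alpha:=\tilde\psi^2+2\tilde\psi\tilde p$ and $\varphi:=-2\tilde\psi$. Fix $\varepsilon$, depending only on $n$ and $\delta$, so small that on $U$

$$\partial_h\alpha+p\,\partial_h\varphi=2\tilde\psi\,\partial_h\tilde\beta+2(\tilde p-p)\,\partial_h\tilde\psi\ge\delta\psi$$

and

$$0\le\chi:=\alpha+p\varphi=\tilde\psi^2+2\tilde\psi(\tilde p-p)\le2\psi^2.$$

Apply (6) to $(\eta_i\alpha,\eta_i\varphi)$ on $B(z_i,\ell(z_i))$. Since $\alpha+p(z_i)\varphi=\tilde\psi^2+2\tilde\psi(\tilde p-p(z_i))$, we have $M\le C\psi(z_i)$. The integrand of the first integral in (6) is

$$\eta_i(\partial_h\alpha+p\,\partial_h\varphi)+\chi\,\partial_h\eta_i.$$

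The sum over $i$ of the absolute values of these functions is at most $C\psi$, and the terms $\chi\,\partial_h\eta_i$ add up to zero. Summing and using (8), we get

$$\delta\le\sum_i\kappa(z_i)\int\eta_i\chi\,dy+C\int\psi\,d\sigma.$$

By (10), Fubini's theorem and the Lipschitz continuity of $\psi$,

$$\sum_i|\kappa(z_i)-\kappa(0)|\int\eta_i\chi\,dy\le C\int_U\psi(y)^{-n-1}\int_{B(y,C\psi(y))}\psi(z)^2\,dz\,d\sigma(y)\le C\int\psi\,d\sigma.$$

Consequently $\delta\le\kappa(0)\int_U\chi\,dy+C\int\psi\,d\sigma$, where $0\le\int_U\chi\,dy\le C$. Also $|\kappa(0)|\le C\mu(B^*(0))\le C$. In view of (8),

$$c\le\kappa(0)\le C\qquad\text{for all large }k. \tag{11}$$

**Step 5: passage to the limit.** Along a subsequence, $p$ and $\psi$ converge locally uniformly and $\tau_+$ converges. We keep the same letters for the limits and again write $U=\{\psi>0\}$. By (8) and (11), we may assume that the measures $\mu$ converge weakly\* on $U$ to a positive Radon measure $\nu$, and that $\kappa(0)$ tends to some $\kappa>0$.

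For each $z\in U$, the domain of integration in (10) lies in $\{\psi\ge c\psi(z)\}$, so $\kappa(z)\to\kappa$ as well. Passing to the limit in (6) and using a partition of unity, we obtain

$$\int\partial_h\varphi\,d\nu=\kappa\int\varphi\,dy,\qquad\int p\,\partial_h\varphi\,d\nu=\kappa\int p\,\varphi\,dy,\qquad\forall\varphi\in C_c^\infty(U). \tag{12}$$

We have $p(0)=0<p(\tau_+h)$, and $\tau h\in U$ for $0\le\tau<\tau_+$. Let $\tau_0$ be the last zero of $\tau\mapsto p(\tau h)$ in $[0,\tau_+]$, and fix $s\in(0,\tau_+-\tau_0)$. Let $\varphi\ge0$ be a nonzero test function supported in a small ball around $\tau_0h$. Integrating (12) over the translates $\varphi(\cdot-\lambda h)$, $0\le\lambda\le s$, gives

$$\int\varphi(y-sh)\,d\nu=\int\varphi\,d\nu-\kappa s\int\varphi\,dy,$$

$$\int p(y)\varphi(y-sh)\,d\nu=\int p\varphi\,d\nu-\kappa\int_0^s\!\!\int p(y+\lambda h)\varphi(y)\,dy\,d\lambda.$$

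By uniform approximation, the first identity also holds with $p\varphi$ in place of $\varphi$. Subtracting that version from the second identity, we find

$$\int\big(p(y)-p(y-sh)\big)\varphi(y-sh)\,d\nu=-\kappa\int\varphi(y)\int_0^s\big(p(y+\lambda h)-p(y)\big)\,d\lambda\,dy.$$

Recall that $p(\tau h)>p(\tau_0h)$ for $\tau_0<\tau\le\tau_+$. If the support of $\varphi$ is small enough, the left side is therefore nonnegative and the right side is negative. This contradiction proves (3). □

**Remark 2.3.** Suppose in addition that $A$ has a semi-differential $D_sA(u_0)$ at $u_0$. Let $\Phi''$ be any epigraphical cluster point, as $t\downarrow0$, of

$$v\mapsto 2t^{-2}\big(\Phi(u_0+tv)-\Phi(u_0)-t\langle f_0-A(u_0),v\rangle\big).$$

Attouch's theorem [12, Theorem 12.35] shows that the derivative provided by Theorem 1.1 satisfies $f_0'\in D_sA(u_0)(u_0')+\frac12\partial\Phi''(u_0')$. Thus the derivative inequality recalled in [1, Section 1.2] holds for every such $\Phi''$, even if $\Phi$ is not twice epi-differentiable.

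### 2.3. Proofs of Theorem 1.1(ii) and Corollary 1.2

We may assume that $\mu$ is finite. Choose a sequence $(H_j)_{j\ge0}$ in $\mathcal W$ that spans $W$ almost everywhere and in which every term occurs infinitely often. We construct functions $F_i\in C_c^\infty$ with $|D^2F_i|<1$ and numbers $t_i\in(0,2^{-i}]$, starting from $F_0=0$. Once $F_i$ is known, we choose $t_i$ so that $D^2F_i$ oscillates by at most $2^{-i}$ on each closed ball of radius $t_i$.

Given $F_{2j}$, put $\rho_j:=1-|D^2F_{2j}|$. This function is continuous, positive and equal to $1$ outside a compact set. There are functions $w\in C_c^\infty$ of arbitrarily small $C^1$ norm such that

$$|D^2w|\le\rho_j/3\ \text{ everywhere},\qquad\mu\big\{|D^2w-\rho_jH_j/4|>2^{-j-2}\rho_j\big\}\le2^{-j}. \tag{13}$$

Indeed, take a null sequence whose Hessians converge to $H_j$ almost everywhere. Multiply it by a smooth function that is uniformly close to $\rho_j/4$ and constant outside a compact set, and take a term of large index.

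Choose two such functions $w$ and $\bar w$ in succession, and set $F_{2j+1}:=F_{2j}+w$ and $F_{2j+2}:=F_{2j+1}-\bar w$. The bound $|D^2F_i|<1$ is preserved. At each choice we also require

$$\|F_l-F_{l-1}\|_{C^1}\le2^{-l}\min_{i<l}t_i.$$

The limit $F$ has a $1$-Lipschitz gradient, and for all $x$ and all $|h|\le1$,

$$\Big|\frac{\nabla F(x+t_ih)-\nabla F(x)}{t_i}-D^2F_i(x)h\Big|\le3\cdot2^{-i}. \tag{14}$$

By the Borel–Cantelli lemma, almost every $x$ lies in only finitely many of the exceptional sets in (13). At such a point, $\rho_{j+1}(x)\ge(1-2^{-j-1})\rho_j(x)$ for large $j$, so $\inf_j\rho_j(x)>0$. Furthermore,

$$D^2F_{2j+1}(x)-D^2F_{2j}(x)=\rho_j(x)H_j(x)/4+o(1).$$

If $\nabla F$ has a one-sided derivative at $x$ in the direction $h$, then (14) forces $H_j(x)h\to0$. Every term is repeated infinitely often, so $H_j(x)h=0$ for all $j$. By Lemma 2.2, $h\in V_2(\mu,x)$.

Finally, write $A=\nabla\Psi$ and set $G:=\varepsilon(|\cdot|^2+F)$, where $0<3\varepsilon\operatorname{Lip}(A)\le1$. Then $\varepsilon\,\mathrm{Id}\le D^2G\le3\varepsilon\,\mathrm{Id}$, so $G^\star$ is differentiable and strongly convex with modulus $1/(3\varepsilon)$. Hence $\Phi:=G^\star-\Psi$ is convex, and its solution map is $S=\nabla G$. This proves Theorem 1.1(ii). □

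*Proof of Corollary 1.2.* The map $S$ just constructed is Lipschitz continuous, hence differentiable along $V_1$ almost everywhere by [4]. Therefore $V_1\subset V_2$. Rademacher's theorem gives (a)⇒(c), and Theorem 1.1(ii) gives (c)⇒(b).

For (b)⇒(a), we apply [8, Theorem 1.1] to the operator $\operatorname{div}\operatorname{div}$. It states that if $P$ is equilibrated, then at almost every point for the Lebesgue-singular part of $|P|$, the matrix $Q=dP/d|P|$ satisfies $\langle Q\xi,\xi\rangle=0$ for some $\xi\ne0$. Thus $dP/d\mu$ is positive definite only on a $\mu^s$-null set. Apply this to the rational linear combinations of a countable family spanning $Z$. It follows that $Z\ne\mathbb S^n$, and hence $V_2\ne\mathbb R^n$, at $\mu^s$-a.e. point. □

### 2.4. Examples and counterexamples

**Example 2.4.** Let $\mu$ be the surface measure of a compact smooth submanifold. Its tangent space is contained in $V_1$, hence in $V_2$. Conversely, let $g\in C_c^\infty$ vanish on the submanifold. Up to a constant factor, $j^{-2}(1-\cos jg)$ is a null sequence, and it shows that $\nabla g\otimes\nabla g\in W$. So $V_2$ is exactly the tangent space. □

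**Proof of Theorem 1.3.** The idea is already visible in $\mathbb R^3$. The vectors $e_1$, $e_2$ and $e_1+e_2+\varepsilon e_3$ span $\mathbb R^3$ for every $\varepsilon>0$. Their tensor squares, however, span a space that converges, as $\varepsilon\to0$, to the space of symmetric matrices annihilating $e_3$.

*The measure.* After a rotation, $E'=\{y_1=\dots=y_b=0\}$ and $E=\{y_1=\dots=y_d=0\}$ with $2\le b\le d\le n$. Let $(v_k)$ be a sequence in $\{e_{b+1},\dots,e_d\}$ that takes each value infinitely often, with $v_k=0$ if $b=d$.

Split the positive integers into consecutive finite blocks so that $\sum1/l\ge2^k$ over the $k$-th block, and let $k(l)$ be the number of the block containing $l$. Form a sequence $(\zeta_j)_{j\ge1}$ by concatenating the groups

$$e_1,\ \dots,\ e_b,\quad e_1+e_2+2^{-k(l)}v_{k(l)},\qquad l=1,2,\dots$$

Choose positive integers $q_j$ such that $m_j:=q_j\zeta_j\in\mathbb Z^n$ and $|m_{j+1}|\ge4^j|m_j|$. Put

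$$c_j(y):=\cos2\pi\langle m_j,y\rangle,\qquad\rho_N:=\prod_{j\le N}\Big(1+\frac{c_j}2\Big).$$

No nontrivial combination of the $m_j$ with coefficients in $\{0,\pm1,\pm2\}$ vanishes. Hence $\rho_N\,dy$ converges weakly\* to a periodic measure $\mu$ with mass one on $[0,1)^n$. On that cube, the bounded functions $c_j-1/4$ are orthogonal in $L^2(\mu)$. In particular, $c_j\to1/4$ weakly\* in $L^\infty(\mu)$. Note also that $|\nabla\log\rho_N|\le C|m_N|$.

*The measure is doubling.* Write $\mu=\rho_N\mu_N$, with $\rho_0=1$. The tail product $\mu_N$ has mean one and no nonzero frequency of length less than $|m_{N+1}|/2$.

Take a real Schwartz function $\vart$-independent of $N$, denoted by $\vartheta$, with $\vartheta(0)\ne0$ and such that the spectrum of $\vartheta^2$ lies in $B(0,1/2)$. Choose $R$ so that $(R^2-|y|^2)\vartheta^2$ has positive integral. If $\varphi$ is this function or $\vartheta^2$, and if $r\ge1/|m_{N+1}|$, then

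$$\int\varphi((y-x)/r)\,d\mu_N(y)=r^n\int\varphi\,dy.$$

It follows that $\mu_N(B(x,Rr))\ge cr^n$ and, by a finite covering, $\mu_N(B(x,2Rr))\le Cr^n$. For the least $N$ with $r\ge1/|m_{N+1}|$, the function $\rho_N$ is comparable to $\rho_N(x)$ on these balls. Thus $\mu$ is doubling.

*The inclusion $V_2\subset E'$.* For $i\le b$ and $\varphi\in C_c^\infty$, consider $-\varphi c_j/(2\pi q_j)^2$ along the indices with $\zeta_j=e_i$. Up to a constant factor this is a null sequence, and its Hessians converge weakly\* to $\varphi\,e_i\otimes e_i/4$. Lemma 2.2 gives $V_2\subset E'$.

*The inclusion $E'\subset V_2$.* Fix $h\in E'$ and $a\in\mathbb R^n$, and put $Q:=h\odot a$. Let $\zeta$ be the last vector of the group containing the index $j$, and define

$$Q_j:=Q-\langle Q\zeta,\zeta\rangle\,e_1\odot e_2.$$

Then $\langle Q_j\zeta_j,\zeta_j\rangle=0$. The matrix $Q_j$ depends only on the block number $k$, and $|Q_j-Q|\le C2^{-k}$. In particular, $\sum|Q_j-Q_{j-1}|<\infty$.

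For smooth $w$ supported in a fixed ball, set $I_N(w):=\int\rho_N\,Q_N:D^2w\,dy$. Then

$$I_N(w)-I_{N-1}(w)=\int\rho_{N-1}(Q_N-Q_{N-1}):D^2w\,dy+\frac12\int\rho_{N-1}c_N\,Q_N:D^2w\,dy.$$

Let $\xi=m_N/|m_N|$. Since $\langle Q_N\xi,\xi\rangle=0$, the matrix $Q_N$ is a sum of $n-1$ terms $e\odot a'$, with $e\perp\xi$ a unit vector and $|a'|\le C$. The function $s:=\sin(2\pi\langle m_N,\cdot\rangle)/(2\pi|m_N|)$ satisfies $\partial_\xi s=c_N$ and $\partial_es=0$. Two integrations by parts give

$$\int\rho_{N-1}c_N\,\partial_e\partial_{a'}w\,dy=\int s\,\big(\partial_e\rho_{N-1}\,\partial_\xi\partial_{a'}w-\partial_\xi\rho_{N-1}\,\partial_e\partial_{a'}w\big)\,dy.$$

Consequently,

$$|I_N(w)-I_{N-1}(w)|\le C\big(|Q_N-Q_{N-1}|+4^{-N}\big)\|D^2w\|_\infty.$$

So $I_N(w)\to\int Q:D^2w\,d\mu$ uniformly on $C^2$-bounded sets of such functions.

For a null sequence $(w_i)$ and $\varphi\in C_c^\infty$, each $I_N(\varphi w_i)$ tends to zero as $i\to\infty$, because $\rho_N$ is smooth. Therefore $\int\varphi\,Q:H\,d\mu=0$ for every $H\in\mathcal W$. By Lemma 2.2, $Q\in Z$ almost everywhere. Letting $h$ and $a$ run through bases, we conclude that $V_2=E'$.

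*The equality $V_1=E$.* The measure $\mu$ is invariant under translations by $E$. It thus decomposes along lines in each direction of $E$, and $E\subset V_1\subset E'$. It remains to show that $V_1\perp v$ for each $v\in\{e_{b+1},\dots,e_d\}$.

Choose $\beta_l\in\{0,\pm1/l\}$, with $\beta_l=0$ unless $v_{k(l)}=v$, so that the partial sums of $\sum\beta_l2^{-k(l)}$ are bounded and do not converge. The choice of the blocks makes this possible. In the $l$-th group, let $a_j=-\beta_l$ for the vectors $e_1$ and $e_2$, let $a_j=\beta_l$ for the last vector, and let $a_j=0$ otherwise. Define

$$g(y):=\sum_j\frac{a_j}{2\pi q_j}\sin2\pi\langle m_j,y\rangle,$$

with partial sums $g_N$. Then

$$\nabla g_N=\sum_{j\le N}a_j\Big(c_j-\frac14\Big)\zeta_j+\frac14\sum_{j\le N}a_j\zeta_j.$$

As $|a_j|\le C/j$, the first sum converges $\mu$-a.e. by the Rademacher–Menshov theorem [14]. The second equals $\tau_Nv+o(1)$, where $(\tau_N)$ is bounded and does not converge.

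Taylor's formula for $g_N$ and the trivial bound on the tail give

$$|g(y)-g(x)-\langle\nabla g_N(x),y-x\rangle|\le\varepsilon_N|y-x|\quad\text{if}\quad\frac1{|m_{N+1}|}\le|y-x|<\frac1{|m_N|}, \tag{15}$$

with $\varepsilon_N\to0$. Since $g$ is bounded, it follows that $|g(y)-g(x)|\le C_L|y-x|$ for all $y\in\mathbb R^n$ and all $x$ in

$$Y_L:=\{x\mid\sup\nolimits_N|\nabla g_N(x)|\le L\}.$$

The sets $Y_L$ cover $\mu$-almost all of $\mathbb R^n$. Let $\hat g$ be a Lipschitz extension of $g|_{Y_L}$. Then $|g-\hat g|\le C_L'\operatorname{dist}(\cdot,Y_L)$. By (2) and [4], $g$ is differentiable along $V_1(\mu,x)$ at almost every $x$.

By (15), $\langle\nabla g_N(x),h\rangle$ then converges for each $h\in V_1(\mu,x)$. This forces $\langle v,h\rangle=0$. □

**Proof of Theorem 1.4.** Fix $f$, and write $u=S(f)$ and $q=f-Au$. A *blow-up* of $S$ at $f$ is a locally uniform limit $s$ of $(S(f+r\,\cdot)-u)/r$ along a sequence $r\downarrow0$. By (1), each blow-up is a Lipschitz gradient, so $Ds$ is symmetric almost everywhere.

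Let $\mathcal N(f)$ be the subspace of those $a$ for which $\langle a,S\rangle$ is differentiable at $f$, and let $a'$ be the corresponding gradient. Symmetry gives $Ds\,a=a'$ almost everywhere, so

$$s(h+a)=s(h)+a',\qquad\forall h\in\mathbb R^n,\ \forall a\in\mathcal N(f). \tag{16}$$

Suppose that $S$ is differentiable at $f$ along a subspace $T$ with $T+\mathcal N(f)=\mathbb R^n$. Then (16) shows that all blow-ups equal one linear map, so $S$ is differentiable at $f$.

Let $(\bar u,\bar q)$ correspond to another load $\bar f$. Since $\Phi$ is the support function of $\partial\Phi(0)$,

$$\langle u,\bar q-q\rangle\le0\le\langle\bar u,\bar q-q\rangle.$$

Hence $\langle u,\bar q-q\rangle=O(|\bar f-f|^2)$. Therefore $Au\in\mathcal N(f)$ and $s(Au)=u$. If $\Phi=\iota_K$, then also $\langle q,\bar u-u\rangle\le0\le\langle\bar q,\bar u-u\rangle$. In that case $q$ and $f=Au+q$ belong to $\mathcal N(f)$.

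(i) Let the sphere have centre $f_*$, and put $\xi(f):=f-f_*$ and $g(f):=\langle\xi(f),AS(f)\rangle$. At almost every point of the sphere, $S$ is differentiable along $\xi(f)^\perp$. Where $g(f)\ne0$, it is therefore differentiable.

At almost every zero of $g$, the tangential derivative of $g$ vanishes. There $Au$ is a tangent vector, and the derivative in that direction is $|Au|^2+g(f)=|Au|^2$. So $u=0$. Every closed convex set is polyhedric for the normal vector $0$, and [1, Theorem 1.1] provides all one-sided derivatives.

(ii) By Theorem 1.1, $S$ is differentiable along $E'$ almost everywhere. If $\dim E'=n-1$, let $\xi$ be a constant unit normal to $E'$. In the conic case, let $\xi(f)$ be the projection of $f$ onto the plane $E'^\perp$, rotated by a right angle in that plane. It is nonzero almost everywhere, because (2) implies $\mu(E')=0$. In both cases, $\xi(f)^\perp\subset E'+\mathcal N(f)$ almost everywhere.

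Define $g$ as in (i). Where $g(f)\ne0$, the vector $Au\in\mathcal N(f)$ supplies the missing direction. At almost every zero of $g$, (2) shows that $g$ is differentiable with zero derivative. Since $\xi$ is smooth and $S$ is continuous, this gives $A\xi(f)\in\mathcal N(f)$. This vector supplies the missing direction, because $\langle A\xi(f),\xi(f)\rangle>0$. □

## 3. Conclusion

For potential variational inequalities in $\mathbb R^n$, the directions in which a derivative exists almost everywhere for every convex function are exactly those of $V_2$. They depend only on the law of the load, and not on the operator. In dimension at least three, they can be more numerous than Lipschitz continuity alone would give.

Three questions are left open. We do not know whether $V_1=V_2$ wherever $V_2$ is a hyperplane, and in particular whether the two bundles always agree in the plane. The optimal bundle for a fixed smooth nonpotential operator is not determined. Finally, Theorem 1.4 gives only sufficient conditions for positively homogeneous problems; a characterization of the measures for which all of them are directionally differentiable almost everywhere remains to be found.

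## A. Proof of Lemma 2.1

Fix $c>0$. For a finite positive measure $\sigma$ and $\lambda>0$, let $O$ be the set of points $x$ at which $\int\omega\,d\sigma>\lambda\int\omega\,d\mu$ for some $r>0$ and some $\omega\in\mathcal B_c(x,r)$. This set is open. We first prove that

$$\mu(O)\le C(n,c)\,\sigma(\mathbb R^n)/\lambda. \tag{17}$$

Cover a compact set $Y\subset O$ by finitely many sets $\{\varphi_i>c\}$, where $\varphi_i=\omega_i/r_i$ and each $\omega_i$ is as above. Each $\varphi_i$ is $1/r_i$-Lipschitz and bounded by $1$. Examine them in order of decreasing $r_i$. Keep $\varphi_i$ if there is a point $z_i$ with $\varphi_i(z_i)>c$ at which the sum of the functions already kept is less than $c/2$. The sum $\Sigma$ of all kept functions is at least $c/2$ on $Y$.

For kept indices $j<i$, we have $\varphi_j(z_j)>c$ and $\varphi_j(z_i)<c/2$, so $|z_i-z_j|\ge cr_j/2$. Thus, at any point $y$, at most $C(n,c)$ kept functions with $r_j$ in a given dyadic interval are nonzero. If $i$ is the last kept index with $\varphi_i(y)>0$, then

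$$\Sigma(y)\le1+\sum_{\substack{j<i\text{ kept}\\ \varphi_j(y)>0}}\Big(\varphi_j(z_i)+\frac{r_i}{r_j}\Big)\le C(n,c).$$

Hence $\frac c2\mu(Y)\le\int\Sigma\,d\mu\le\lambda^{-1}\int\Sigma\,d\sigma\le C\sigma(\mathbb R^n)/\lambda$, which gives (17).

The lemma is local, so we may assume that $P$ and $\mu$ are finite. Given $\varepsilon>0$, write $P=Q'\mu+P'+P''$, where $Q'$ is continuous, $P'$ is supported in a compact $\mu$-null set, and

$$\|Q-Q'\|_{L^1(\mu)}+|P''|(\mathbb R^n)\le\varepsilon.$$

At almost every $x$, the upper limit in the lemma is at most

$$|Q(x)-Q'(x)|+\sup_{r>0}\ \sup_{\omega\in\mathcal B_c(x,r)}\frac{\int\omega\,d|P''|}{\int\omega\,d\mu}.$$

By (17) and Chebyshev's inequality, this exceeds $2\lambda$ only on a set of measure at most $C\varepsilon/\lambda$. Let $\varepsilon\to0$, and then let $\lambda$ and $c$ run through the positive rationals. □
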